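\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Mean field games on Riemannian manifolds without bounded geometry:\\ local couplings and the quadratic threshold}
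\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertucci and Rakotomalala solved the second order mean field game system with quadratic Hamiltonian and bounded smoothing couplings on manifolds of bounded geometry. We prove existence on every connected Riemannian manifold, complete or not, for a class of Hamiltonians of superlinear and at most quadratic growth. The initial law is arbitrary, and the smoothing couplings need only a lower bound and local estimates. For the quadratic Hamiltonian, we also obtain classical solutions when the running cost depends locally on the density, is bounded below and has arbitrary growth. This holds on every connected manifold if the initial density is H\"older continuous with compact support. In our solutions, the value function is bounded below and the density is the law of a non-exploding diffusion. We construct a complete manifold of finite volume and a bounded cost for which no such solution exists when the Hamiltonian is $|p|^\gamma/\gamma$ with $\gamma>2$.
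\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we ask how much geometry is needed to solve a second order mean field game (MFG) on a Riemannian manifold. For the quadratic Hamiltonian we show that none is needed, while for superquadratic Hamiltonians some restriction is unavoidable.

MFG theory goes back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}. Bertucci and Rakotomalala \cite{BR24} used it to model large geometric graphs whose nodes move strategically on a manifold $(M,g)$. This leads to the system
\begin{equation}\label{MFG}\tag{MFG}
\begin{cases}
-\partial_tv-\Delta v+H(t,x,\nabla v,m_t)=F(t,x,m_t)&\text{on }[0,T]\times M,\\
\partial_tm-\Delta m-\dv\big(m\,D_pH(t,x,\nabla v,m_t)\big)=0&\text{on }(0,T]\times M,\\
m_{t=0}=m_0,\qquad v(T,\cdot)=G(\cdot,m_T),
\end{cases}
\end{equation}
where the operators are those of $g$. Their main theorem gives a solution when $M$ has bounded geometry, $H=\frac12|p|^2$, $m_0$ has a second moment, and $F$, $G$ are bounded and $\mathcal W_1$-Lipschitz with values in $C^\alpha(M)$ and $C^{2+\alpha}(M)$. Bounded geometry means completeness, a positive injectivity radius, and bounds on the curvature and all its derivatives. They leave Lipschitz Hamiltonians and local couplings for further study.

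The other works on MFG and manifolds that we know assume compactness \cite{YLLO23,HC26,Zha26}. In $\R^d$, general existence results for nonlocal couplings follow from probabilistic formulations \cite{CL15,Lac15,HS26}; there the uncontrolled process does not explode. In bounded Euclidean domains, Porretta and Ricciardi \cite{PR20} treat dynamics that leave the domain invariant for every control. Ergodic games with state constraints are studied in \cite{Sar21,PR23,GR26}, building on \cite{LL89}. For local couplings, classical solutions usually require a growth restriction, see \cite{CG21} and its references. The quadratic Hamiltonian is an exception: on the flat torus, Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP12} removed the restriction by the Cole--Hopf transformation, see also \cite{Gue12}.

We look for \emph{conservative solutions}: $v$ is classical and bounded below, and $m$ is the law of the diffusion with drift $-D_pH$, which must not explode. We prove three results on connected manifolds.
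\begin{enumerate}
\item \emph{Arbitrary manifolds} (Theorem \ref{thm:main}). Let $H$ have superlinear and at most quadratic growth, in the sense of Section \ref{sec:hyp}. It may be non-convex and depend on the measure. Let $F$, $G$ be narrowly continuous, bounded below, and locally bounded in $C^\alpha$ and $C^{2+\alpha}$. Then \eqref{MFG} has a conservative solution on every manifold and for every $m_0$. If $M$ is complete with Ricci curvature bounded below and the costs are bounded, the theorem also covers convex Lipschitz Hamiltonians and any power growth. It contains the theorem of \cite{BR24}.
\item \emph{Local couplings} (Theorem \ref{thm:local}). For $H=\frac12|p|^2$, the running cost may also depend on the value $m(t,x)$ of the density. It must be locally H\"older and bounded below, but no monotonicity or growth condition is imposed. We get a classical solution with bounded density on every manifold if $m_0$ is H\"older continuous with compact support. Compact support can be replaced by boundedness on complete non-collapsed manifolds with Ricci curvature bounded below, if the costs are bounded in $x$.
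\item \emph{The quadratic threshold} (Theorem \ref{thm:counter}). There are a complete manifold of finite volume and a bounded Lipschitz cost for which \eqref{MFG} has no conservative solution when $H=|p|^\gamma/\gamma$ with $\gamma>2$. Among the powers $\gamma>1$, existence on all manifolds therefore holds exactly for $\gamma\le2$.
\end{enumerate}
We do not address uniqueness. On a general manifold, $v$ need not be bounded above.

The proof in \cite{BR24} relies on global Schauder estimates and a global gradient bound, which are not available here. We use only interior estimates, and we penalize explosion. Mass is kept from escaping by the observation that a quadratic control cost is a relative entropy with respect to Brownian motion. This identity is classical, see \cite{Leo14}. For local couplings, the key point is a short estimate of the density, which uses the geometry near a single point.

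Section 2 defines the solutions and presents the counterexample. Section 3 develops the estimates and ends with the two existence theorems. Standard results are recalled in the appendix.

\section{Mean field games on a general base space}

In this section, we describe the motion of a node on a manifold where it may explode. We then define conservative solutions and give a game that has none.

Throughout, $(M,g)$ is a smooth connected Riemannian manifold without boundary, $T>0$, and $U_T=[0,T]\times U$. The set $\cP(M)$ of probability measures carries the narrow topology. We fix smooth connected open sets $\Omega_1\Subset\Omega_2\Subset\cdots$ with union $M$, and functions $\chi_j\in C_c^\infty(\Omega_{j+1};[0,1])$ equal to $1$ on $\Omega_j$. If $M$ is compact, then $\Omega_j=M$.

\subsection{Dynamics up to explosion}

Let $X$ be the canonical process on continuous paths in $M\cup\{\infty\}$, absorbed at $\infty$. Let $\tau_j$ be its exit time from $\Omega_j$, let $T_j=T\wedge\tau_j$, and let $\zeta=\lim\tau_j$ be the explosion time. Thus $\{\zeta\le T\}=\bigcap_j\{\tau_j\le T\}$.

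For a continuous time-dependent vector field $b$, we denote by $\PP^b_{t,x}$ the law of the diffusion with generator $\Delta+b\cdot\nabla$, started from $x$ at time $t$. We write $\PP^b_x=\PP^b_{0,x}$ and $\PP^b=\int\PP^b_x\,m_0(dx)$. We use the following standard facts \cite{SV79,Hsu02,Gri09}.

The law of $X$ up to $T_j$ depends only on $b|_{\Omega_j}$, and these stopped laws are equivalent for all drifts. Girsanov's theorem up to $T_j$, followed by $j\to\infty$, gives the relative entropy
\begin{equation}\label{eq:gir}
\Ent(\PP^b\,|\,\PP^{b'})=\frac14\,\EE^b\int_0^{T\wedge\zeta}|b-b'|^2(t,X_t)\,dt,
\end{equation}
and likewise from any starting point $(t,x)$. The Dirichlet heat kernels of the $\Omega_j$ are positive. Hence, under $\PP^b$, the law of $X_t$ charges every non-empty open set when $t>0$. Finally, $t\mapsto\PP^0_x(\zeta>t)$ is continuous.

\subsection{The mean field game system}

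\begin{definition}[Conservative solution]\label{def:sol}
A pair $(v,m)\in C^{1,2}(M_T)\times C([0,T];\cP(M))$ is a \emph{conservative solution} of \eqref{MFG} if:
\begin{enumerate}
\item $v$ is bounded below and satisfies the first equation and the terminal condition pointwise;
\item for $b=-D_pH(t,x,\nabla v,m_t)$, we have $\PP^b(\zeta\le T)=0$, and $m_t$ is the law of $X_t$ under $\PP^b$.
\end{enumerate}
\end{definition}

By It\^o's formula, $m$ then solves the Fokker--Planck equation against compactly supported test functions. If $b\in L^1(m_t\,dt)$, one can use every $\varphi\in C^{1,2}$ with $\varphi,\partial_t\varphi,\nabla\varphi,\Delta\varphi$ bounded, so $m$ is a weak flow solution as in \cite{BR24}. The second condition excludes flows in which mass leaves $M$ and is injected back.

\begin{remark}
For $H=\frac12|p|^2$ and costs bounded below, a conservative solution is a Nash equilibrium among non-exploding drifts. Indeed, let $J=\int_0^TF\,dt+G$ be the cost along a path. By the formulas of It\^o and Girsanov, $\PP^b_x=e^{(v(0,x)-J)/2}\mathbf 1_{\{\zeta>T\}}\PP^0_x$ for $m_0$-a.e.\ $x$. By \eqref{eq:gir}, a non-exploding continuous drift $a$ of finite cost satisfies
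\[
\EE^a_x\Big[\int_0^T\tfrac12|a|^2dt+J\Big]=v(0,x)+2\Ent(\PP^a_x\,|\,\PP^b_x),
\]
which is minimal for $a=b$.
\end{remark}

\subsection{An instructive example: a superquadratic game without solution}

We build a manifold on which long stretches with a strong outward drift are separated by very thin walls. The walls hold back Brownian motion, but a player with a subquadratic control cost crosses them almost for free.

Let $d\ge2$, $\delta_k=2^{-k^2}$ and $A_k=4^k/\delta_k$. Choose a smooth function $\kappa$ on $(0,\infty)$, equal to $(d-1)/r$ on $(0,1]$, such that for every integer $k\ge2$,
\begin{gather*}
-A_k\le\kappa\le2^k\ \text{ on }[k,k+1],\\
\kappa=-A_k\ \text{ on }[k+\delta_k,k+2\delta_k],\qquad \kappa=2^k\ \text{ on }[k+3\delta_k,k+1].
\end{gather*}
Set $S(r)=\exp\int_1^r\kappa$, and let $M$ be $\R^d$ with the metric $dr^2+S(r)^{2/(d-1)}g_{\mathbb S^{d-1}}$. This metric is smooth and complete, and $\Delta W=W''+\kappa W'$ for radial functions. We have $\log S(k+1)\le\log S(k)+2^k-4^k$, and $\log S\le\log S(k)+2^k$ on $[k,k+1]$. So $M$ has finite volume, and its Brownian motion does not explode \cite[Chapter 11]{Gri09}.

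Let $f$ be smooth and non-increasing, with $f=1$ on $[0,1]$ and $f(r)=1/r$ for $r\ge2$.

\begin{theorem}\label{thm:counter}
On this manifold, take $H=|p|^\gamma/\gamma$ with $\gamma>2$, $F=f(r)$ and $G=0$. Then \eqref{MFG} has no conservative solution, whatever $T>0$ and $m_0\in\cP(M)$ are.
\end{theorem}

\begin{proof}
Let $q=\gamma/(\gamma-1)\in(1,2)$. Fix a smooth $\omega$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<\eps<1/2$, let $y$ be the solution of
\[
y'=f-\eps-\kappa y-\omega|y|^\gamma/\gamma,\qquad y(r)=(1-\eps)r/d\ \text{ on }[0,1],
\]
on its maximal interval $[0,R)$. Constants $C$ do not depend on $\eps$ or $k$.

\emph{Step 1: upper bounds on $y$.} All the bounds of this step are understood on $[0,R)$. By comparison with a linear equation, $y\le C$ on $[0,3]$.

On $[k+3\delta_k,k+1]$, put $s=r-k-3\delta_k$. The function $\bar y=2^{-k}+(q/s)^{q-1}$ is infinite at $s=0$ and satisfies $\bar y'+2^k\bar y+\bar y^\gamma/\gamma\ge1$. Hence $y\le\bar y$, and in particular $y\le C$ on $[k+\frac12,k+1]$. The integral of $y_+$ over $\{s\le2^{-k}\}$ is at most $C2^{-(2-q)k}$. Integrating $(y_+)'\le1-2^ky_+$ from $s=2^{-k}$ gives the same bound on the rest of the interval.

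On $[k,k+3\delta_k]$ with $k\ge3$, we have $y(k)\le C$, and $y'\le1+A_ky-y^\gamma/\gamma$ where $y>0$. So $y\le CA_k^{q-1}$, and the integral of $y_+$ is at most $C4^k2^{-(2-q)k^2}$. Summing over $k$, we find $C_*$ independent of $\eps$ such that
\begin{equation}\label{eq:tail}
\int_r^Ry_+\le C2^{-(2-q)r}\le C_*f(r)^2.
\end{equation}

\emph{Step 2: $y$ tends to $-\infty$ at a finite radius.} If $y$ has a first positive zero $R_0$, then $f(R_0)\le\eps$. Hence $R_0\ge1/\eps$, and $y\le0$ on $[R_0,R)$.

Suppose that $R=\infty$. For large $k$, we have $y'\le-\eps/2-2^ky$ on $[k+\frac12,k+1]$, so
\[
y(k+1)\le Ce^{-2^{k-1}}-\eps2^{-k-1}\big(1-e^{-2^{k-1}}\big)<0.
\]
Thus, for large $k$, the function $z=-y$ is non-negative on $[k+\delta_k,k+2\delta_k]$ and satisfies $z'\ge\eps/2+A_kz+z^\gamma/\gamma$ there. Splitting the next integral at $z=A_k$, we get
\[
4^k=A_k\delta_k\le A_k\int_0^\infty\frac{dz}{\eps/2+A_kz+z^\gamma/\gamma}\le\log(1+2A_k^2/\eps)+2.
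\]
This fails for large $k$, since $\log A_k=O(k^2)$. So $R<\infty$, and Step 1 forces $y\to-\infty$ at $R$. In particular $R_0$ exists.

\emph{Step 3: decay of $v$.} Suppose that $(v,m)$ is a conservative solution. The function $W(r)=\int_r^{R_0}y$ is smooth and non-negative on the ball $\{r<R\}$, and
\[
-\Delta W+|\nabla W|^\gamma/\gamma\ge f-\eps.
\]
Choose $R'\in(R_0,R)$ such that $W'(R')$ exceeds the maximum of $|\nabla v|$ on $[0,T]\times\{r\le R\}$. Consider the maximum of $v-W-2\eps(T-t)$ on $[0,T]\times\{r\le R'\}$. It is not attained at $r=R'$, where the radial derivative is negative. By the equation, it is not attained at a point with $r<R'$ and $t<T$. So it is attained at $t=T$, and $v\le W+2\eps T$. Using \eqref{eq:tail} for $r\le1/\eps$ and letting $\eps\to0$, we obtain $v\le C_*f^2$ on $M_T$.

\emph{Step 4: contradiction.} By the Markov property, $\PP^b_{T/2,x}(\zeta\le T)=0$ for $m_{T/2}$-a.e.\ $x$. Fix such an $x$. The equation gives $(\partial_t+\Delta+b\cdot\nabla)v\le-f$. Hence $Y_t=v(t,X_t)$ is a bounded supermartingale with $Y_T=0$, and so $Y\ge0$. For $\delta>0$, It\^o's formula applied to the concave function $\sqrt{Y+\delta}$ yields
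\[
\sqrt{C_*f(x)^2+\delta}\ \ge\ \EE^b_{T/2,x}\int_{T/2}^T\frac{f(X_t)}{2\sqrt{C_*f(X_t)^2+\delta}}\,dt.
\]
Letting $\delta\to0$, we get $f(x)\ge T/(4C_*)$. So $m_{T/2}$ has bounded support. This is impossible, since it charges every non-empty open set.
\end{proof}

\section{Existence of solutions without bounded geometry}

In this section, we state our hypotheses and prove local estimates for $v$ and a compactness lemma for $m$. We then treat smoothing couplings and local couplings in turn.

\subsection{Hamiltonians and costs}\label{sec:hyp}

The Hamiltonian is defined on $[0,T]\times TM\times\cP(M)$ and is $C^1$ in $(x,p)$. We denote by $D_xH$ its derivative in $x$ when $p$ is transported in parallel. Let $\gamma\ge2$, $q=\gamma/(\gamma-1)$ and $\alpha\in(0,1)$.

\begin{assumption}[$\mathcal H_\gamma$]
The maps $H,D_pH,D_xH,F,G$ are jointly continuous. There are positive constants $C_0,C_1,\dots$ such that, for all values of the variables:
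\begin{enumerate}
\item[(H1)] $F\ge0$, $G\ge0$ and $|H(t,x,0,\mu)|\le C_0$;
\item[(H2)] $\Lambda:=C_0+D_pH\cdot p-H\ \ge\ |D_pH|^q/C_0$;
\item[(H3)] $\|F(t,\cdot,\mu)\|_{C^\alpha(\Omega_j)}+\|G(\cdot,\mu)\|_{C^{2+\alpha}(\Omega_j)}\le C_j$, and $|D_xH|\le C_j(1+|p|^2+\Lambda)$ for $x\in\Omega_j$.
\end{enumerate}
We call $H$ \emph{superlinear} if, for some $\beta>1$, the constants can be chosen so that $H\ge|p|^\beta/C_j-C_j$ for $x\in\Omega_j$.
\end{assumption}

Costs that are bounded below reduce to (H1) by adding constants. Condition (H2) expresses growth of order at most $\gamma$. It holds for large $C_0$ whenever $H$ is convex in $p$ and $H\le C(1+|p|^\gamma)$, because $D_pH\cdot p-H$ is then the Legendre transform of $H$ at $D_pH$. Thus $|p|^\beta/\beta$ with $1<\beta\le\gamma$ and $\sqrt{1+|p|^2}$ are admissible.

By (H2) and Young's inequality, $|D_pH|\le C(1+|p|^\gamma+|H|)$. Gronwall's lemma along rays then shows that $H$ and $D_pH$ are bounded for bounded $|p|$, uniformly in $(t,x,\mu)$.

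\subsection{Parabolic equations on Riemannian manifolds}

Let $C^{0,\alpha}(U_T)$ be the space of continuous functions that are bounded in $C^\alpha(U)$ uniformly in time. Let $C^{1,2+\alpha}(U_T)$ be the space of $u\in C^{1,2}$ with $u,\partial_tu,\nabla u,\nabla^2u\in C^{0,\alpha}$. By interpolation, bounded sets of $C^{1,2+\alpha}_\loc(M_T)$ are relatively compact in $C([0,T];C^2(\overline{\Omega_j}))$ for each $j$.

We recall the interior estimates. They follow, in finitely many charts, from the linear theory of \cite[Chapters III and IV]{LSU68} and from the Schauder theory for data that are H\"older continuous in space only \cite[Section 5.1]{Lun95}.

\begin{proposition}\label{prop:int}
Let $U\Subset U'\Subset M$. Let $u$ be a bounded continuous strong solution of $-\partial_tu-\Delta u=f$, $u(T)=h$ on $U'_T$, with $f$ bounded. Norms of the data are taken over $U'$.
\begin{enumerate}
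\item[(a)] The parabolic $\alpha$-H\"older norm of $u$ on $U_T$ is at most $C(\|u\|_\infty+\|f\|_\infty+\|h\|_{C^\alpha})$. The same holds for $\nabla u$, with $\|h\|_{C^2}$ in place of $\|h\|_{C^\alpha}$.
\item[(b)] If $f\in C^{0,\alpha}$ and $h\in C^{2+\alpha}$, then $\|u\|_{C^{1,2+\alpha}(U_T)}\le C(\|u\|_\infty+\|f\|_{C^{0,\alpha}}+\|h\|_{C^{2+\alpha}})$.
\end{enumerate}
\end{proposition}

The next lemma solves the linear problem with a price $\lambda$ for explosion.

\begin{lemma}\label{lem:lin}
Let $f\in C^{0,\alpha}_\loc(M_T)$ and $h\in C^{2+\alpha}_\loc(M)$ be bounded, and let $\lambda\ge0$. Set $\Gamma=h(X_T)$ if $\zeta>T$, and $\Gamma=\lambda$ otherwise. Then
\[
u(t,x)=\EE^0_{t,x}\Big[\Gamma+\int_t^{T\wedge\zeta}f(s,X_s)\,ds\Big]
\]
belongs to $C^{1,2+\alpha}_\loc(M_T)$ and solves $-\partial_tu-\Delta u=f$, $u(T)=h$. For every continuous vector field $b$ with compact support,
\begin{equation}\label{eq:rep}
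u(t,x)=\EE^b_{t,x}\Big[\Gamma+\int_t^{T\wedge\zeta}(f-b\cdot\nabla u)(s,X_s)\,ds\Big].
\end{equation}
\end{lemma}

\begin{proof}
With $\tau_j$ in place of $\zeta$, the formula gives the solution of the Cauchy--Dirichlet problem in $\Omega_j$ with lateral value $\lambda$. These solutions converge boundedly to $u$, and Proposition \ref{prop:int} gives the first claim.

By the strong Markov property and martingale convergence, $u(T_j,X_{T_j})\to\Gamma$ almost surely under $\PP^0_{t,x}$. This also holds under $\PP^b_{t,x}$, which is absolutely continuous with respect to $\PP^0_{t,x}$ by \eqref{eq:gir}. Apply It\^o's formula under $\PP^b_{t,x}$ up to $T_j$, and let $j\to\infty$.
\end{proof}

\subsection{A local gradient estimate by the maximum principle}

The following estimate uses Bernstein's method with a weight depending on the solution; see \cite{SZ06} for an estimate of this type. The cut-off $\chi$ will allow us to switch off the control outside a compact set.

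\begin{lemma}\label{lem:grad}
Assume $(\mathcal H_\gamma)$. Let $U\Subset U'\Subset M$, $m\in C([0,T];\cP(M))$ and $\chi\in C^\infty(M;[0,1])$. Let $v\in C^{1,2}(U'_T)$ solve
\[
-\partial_tv-\Delta v+H(t,x,\chi\nabla v,m_t)=f,\qquad v(T)=h.
\]
Suppose that $|v|$, $|\nabla\chi|$, $\|f\|_{C^{0,\alpha}}$ and $\|h\|_{C^{2+\alpha}}$ are at most $N$ on $U'$. Then $\|v\|_{C^{1,2+\alpha}(U_T)}\le C$, where $C$ depends only on $N$, $U$, $U'$, $g$ and the constants in $(\mathcal H_\gamma)$.
\end{lemma}

\begin{proof}
Take $U\Subset U_1\Subset U_2\Subset U'$, and $\eta\in C_c^\infty(U_2;[0,1])$ equal to $1$ on $U_1$. Lemma \ref{lem:lin}, applied to cut-offs of $f$ and $h$, gives a solution $u$ of $-\partial_tu-\Delta u=f$, $u(T)=h$ on $U_2$, bounded in $C^{1,2+\alpha}$. Let $w$ be $v-u$ plus a constant, chosen so that $1\le w\le C$. On $U_2$, we have $-\partial_tw-\Delta w=-H$ and $\nabla w(T)=0$. Here and below, $H$, its derivatives and $\Lambda$ are evaluated at $(t,x,\chi\nabla v,m_t)$.

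The right-hand side $-H$ has a continuous spatial gradient. So $\partial_t\nabla w$ and $\nabla^3w$ are locally in $L^r$ for every finite $r$, and the following computations hold almost everywhere. Set
\[
z=|\nabla w|^2,\qquad B=\chi D_pH,\qquad \cD=-\partial_t-\Delta+B\cdot\nabla .
\]
By (H2) and Young's inequality,
\begin{equation}\label{eq:Dw}
\cD w=\Lambda-C_0-B\cdot\nabla u\ge\Lambda/2-C.
\end{equation}
Bochner's formula gives
\begin{align*}
\tfrac12\cD z={}&-|\nabla^2w|^2-\Ric(\nabla w,\nabla w)-D_xH\cdot\nabla w\\
&-(\nabla\chi\cdot\nabla w)(D_pH\cdot\nabla v)-\nabla^2u(\nabla w,B).
\end{align*}
Hence, by (H3), where $z\ge1$,
\begin{equation}\label{eq:Dz}
\cD z/z\le C\big(z^{1/2}+z^{-1/2}\Lambda+|D_pH|\big).
\end{equation}

Consider $Z=\log z+\gamma\log\eta-\frac16\log w$, with $Z=-\infty$ where $\eta z=0$. For positive $\varphi$ we have $\cD\log\varphi=\cD\varphi/\varphi+|\nabla\log\varphi|^2$. Moreover,
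\[
|\nabla\log z|^2\le3|\nabla Z|^2+\frac C{\eta^2}+\frac z{12w^2}.
\]
The term $-\frac16\log w$ contributes $-z/(6w^2)-\cD w/(6w)$ to $\cD Z$. With \eqref{eq:Dw} and \eqref{eq:Dz}, we find $c>0$ such that, where $z\ge1$ and $\eta>0$,
\begin{align*}
\cD Z-3|\nabla Z|^2&\le-2c(z+\Lambda)+C\big(z^{1/2}+z^{-1/2}\Lambda+\eta^{-1}|D_pH|+\eta^{-2}\big)\\
&\le-c(z+\Lambda)+C\big(z^{1/2}+z^{-1/2}\Lambda+\eta^{-\gamma}\big).
\end{align*}
The second line uses Young's inequality, (H2) and $\gamma\ge2$.

On $\{Z>A\}$ we have $\eta^\gamma z>e^A$. So, for $A$ large in terms of $c$ and $C$,
\[
-\partial_tZ-\Delta Z+(B-3\nabla Z)\cdot\nabla Z\le0\quad\text{on }\{Z>A\}.
\]
This set has compact closure in $[0,T)\times\{\eta>0\}$, and $B-3\nabla Z$ is bounded on it. Multiplying by $(Z-A)_+$, integrating and using Gronwall's lemma, we get $Z\le A$. Thus $|\nabla v|\le C$ on $U_1$.

The term $H$ is now bounded on $U_1$. By Proposition \ref{prop:int}(a) and (H3), it is bounded in $C^{0,\alpha}$ on a neighbourhood of $\overline U$. Proposition \ref{prop:int}(b) concludes the proof.
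\end{proof}

\subsection{Probability flows of bounded entropy}

Fix a complete distance $\varrho\le1$ that induces the topology of $M$. The associated $1$-Wasserstein distance $\mathbf d$ is complete and metrizes $\cP(M)$. It satisfies $\mathbf d(\mu,\nu)\le\sup_E|\mu(E)-\nu(E)|$.

Our approximate dynamics may explode, so we send the lost mass to a fixed point $o\in M$. Set $\hat X_t=X_t$ for $t<\zeta$, and $\hat X_t=o$ otherwise. For a law $\QQ$ on paths, let $m[\QQ]_t$ be the law of $\hat X_t$ under $\QQ$.

\begin{lemma}[Compactness of flows]\label{lem:comp}
For every $R>0$, the flows $m[\QQ]$ with $\Ent(\QQ\,|\,\PP^0)\le R$ form a relatively compact subset of $C([0,T];\cP(M))$.
\end{lemma}

\begin{proof}
Under $\PP^0$, the time $\zeta$ has no atom in $[0,T]$. So $\hat X$ is continuous in probability on $[0,T]$. It is therefore uniformly continuous in probability, and its marginals are tight. By the entropy inequality \eqref{eq:ent}, both properties hold uniformly over the laws $\QQ$ considered. The theorems of Prokhorov and Arzel\`a--Ascoli apply.
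\end{proof}

\subsection{Analysis of the system with smoothing couplings}

We can now prove the first existence theorem.

\begin{theorem}\label{thm:main}
Let $M$ be a connected Riemannian manifold and $m_0\in\cP(M)$. Assume $(\mathcal H_\gamma)$ and one of the following conditions:
\begin{enumerate}
\item[(i)] $\gamma=2$ and $H$ is superlinear;
\item[(ii)] $F$ and $G$ are bounded, and there is $\psi\in C^2(M;[0,\infty))$ with compact sublevel sets such that $\Delta\psi+|\nabla\psi|^\gamma$ is bounded above.
\end{enumerate}
Then \eqref{MFG} has a conservative solution with $v\in C^{1,2+\alpha}_\loc(M_T)$. In case (ii), $|v|\le C_0T+T\sup F+\sup G$.
\end{theorem}

Case (i) imposes nothing on $M$. The function $\psi$ in case (ii) is a Lyapunov function of Khas'minskii type, see \cite{MP20}. By Proposition \ref{prop:ric}, it exists for every $\gamma$ when $M$ is complete with Ricci curvature bounded below.

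\begin{proof}
In case (ii), we have $b\cdot\nabla\psi\le|b|^q+|\nabla\psi|^\gamma$ for every drift $b$. For $x\in\Omega_j$, It\^o's formula gives
\begin{equation}\label{eq:lyap}
\PP^b_x(\tau_j\le T)\,\inf_{\partial\Omega_j}\psi\le\psi(x)+CT+\EE^b_x\int_0^{T_j}|b|^q\,dt.
\end{equation}
So in this case Brownian motion does not explode. By \eqref{eq:gir}, neither does a diffusion with bounded drift.

\emph{Step 1: a penalized game.} Fix $n$ and write $\chi=\chi_n$. Let $\mathcal E$ be the Banach space of pairs $(\xi,a)$ of vector fields on $[0,T]\times\overline{\Omega_{n+1}}$, with $\xi\in C([0,T];C^1)$ and $a$ continuous. Given $(\xi,a)$, set $m=m[\PP^{\chi a}]$. Let $v$ be given by Lemma \ref{lem:lin} with
\[
f=\chi F(t,x,m_t)-H(t,x,\chi\xi,m_t),\qquad h=\chi G(\cdot,m_T),\qquad\lambda=n.
\]
Define $\Phi(\xi,a)=\big(\nabla v,-D_pH(t,x,\chi\nabla v,m_t)\big)$.

When $(\xi,a)$ stays in a bounded set, $m$ stays in a compact set by \eqref{eq:gir} and Lemma \ref{lem:comp}. Moreover, $v$ stays bounded in $C^{1,2+\alpha}_\loc$. So $\Phi$ maps bounded sets to relatively compact sets.

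If $(\xi_i,a_i)\to(\xi,a)$, the flows converge by \eqref{eq:gir} and Pinsker's inequality. The data $f_i,h_i$ then converge boundedly and pointwise. So $v_i\to v$ pointwise, and hence in $C([0,T];C^2(\overline{\Omega_{n+1}}))$. Thus $\Phi$ is continuous.

Suppose that $(\xi,a)=\sigma\Phi(\xi,a)$ with $\sigma\in[0,1]$. Then
\[
-\partial_tv-\Delta v+H(t,x,\sigma\chi\nabla v,m_t)=\chi F(t,x,m_t).
\]
Use \eqref{eq:rep} with $b=-\sigma\chi\int_0^1D_pH(t,x,s\sigma\chi\nabla v,m_t)\,ds$. The integrand becomes $\chi F-H(t,x,0,m_t)$, so
\begin{equation}\label{eq:sup}
-C_0T\le v(t,x)\le C_0T+T\sup(\chi F)+\sup(\chi G)+n\,\PP^b_{t,x}(\zeta\le T).
\end{equation}
Lemma \ref{lem:grad}, with the cut-off $\sigma\chi$, now bounds $(\xi,a)$ in $\mathcal E$ independently of $\sigma$.

Schaefer's theorem gives a fixed point of $\Phi$. Denote the corresponding function and flow by $v_n$ and $m^n$. They satisfy \eqref{eq:sup}, and
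\[
m^n=m[\PP^{b_n}],\qquad b_n=-\chi_nD_pH(t,x,\chi_n\nabla v_n,m^n_t).
\]
With $b=b_n$, the integrand in \eqref{eq:rep} is $\chi_nF+\Lambda-C_0$. By (H1) and (H2),
\begin{equation}\label{eq:cost}
\frac1{C_0}\,\EE^{b_n}_x\int_0^{T\wedge\zeta}|b_n|^q\,dt+n\,\PP^{b_n}_x(\zeta\le T)\le v_n(0,x)+C_0T.
\end{equation}

\emph{Step 2: local bounds independent of $n$.} In case (ii), the last term of \eqref{eq:sup} vanishes, and we get the bound in the statement.

In case (i), we use a barrier that blows up, as in \cite{LL89}. Let $x_0\in\Omega_j$, and let $D\Subset\Omega_j$ be a geodesic ball centred at $x_0$, of small radius $\rho$. Then $\eta=\rho^2-d(x_0,\cdot)^2$ is smooth on $\overline D$, and $\nabla\eta\ne0$ on $\partial D$. Choose $k>0$ with $(k+1)\beta>k+2$. Comparing the orders of growth at $\partial D$, we find $K\ge0$ such that
\[
-\Delta(\eta^{-k})+|\nabla(\eta^{-k})|^\beta/C_j\ge-K\quad\text{in }D.
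\]
For $n\ge j$, the function $\bar v=\eta^{-k}+C_j+(K+2C_j+1)(T-t)$ is a strict supersolution in $D_T$ of the equation of $v_n$. So the maximum of $v_n-\bar v$ on $D_T$ is attained at $t=T$, and $v_n\le\bar v$.

In both cases, $(v_n)$ is locally bounded. By Lemma \ref{lem:grad}, it is bounded in $C^{1,2+\alpha}_\loc(M_T)$. In particular, $(b_n)$ is locally bounded.

\emph{Step 3: no mass escapes.} We claim that
\begin{equation}\label{eq:tight}
\eps_j:=\limsup_{n\to\infty}\PP^{b_n}(\tau_j\le T)\longrightarrow0\quad\text{as }j\to\infty.
\end{equation}
By Fatou's lemma and dominated convergence, it suffices to prove this for each starting point $x$. By Step 2, the right-hand side of \eqref{eq:cost} is bounded in $n$. In case (ii), the claim then follows from \eqref{eq:lyap}.

In case (i) we have $q=2$, so \eqref{eq:cost} bounds $\Ent(\PP^{b_n}_x\,|\,\PP^0_x)$. The events $E_j=\{\tau_j\le T<\zeta\}$ decrease to the empty set. By \eqref{eq:cost} and \eqref{eq:ent},
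\[
\PP^{b_n}_x(\tau_j\le T)=\PP^{b_n}_x(\zeta\le T)+\PP^{b_n}_x(E_j)\le\frac{C(x)}n+\frac{C(x)}{\log(1/\PP^0_x(E_j))}.
\]
This proves \eqref{eq:tight}.

\emph{Step 4: passage to the limit.} The laws $\PP^{b_n}$ and $\PP^{\chi_jb_n}$ agree up to $T_j$. Therefore
\begin{equation}\label{eq:close}
\sup_t\mathbf d\big(m^n_t,m[\PP^{\chi_jb_n}]_t\big)\le\PP^{b_n}(\tau_j\le T).
\end{equation}
For fixed $j$, the drifts $\chi_jb_n$ are uniformly bounded, so their flows are relatively compact by Lemma \ref{lem:comp}. By \eqref{eq:tight} and \eqref{eq:close}, the sequence $(m^n)$ is totally bounded.

Along a subsequence, $m^n\to m$ in $C([0,T];\cP(M))$, and $v_n\to v$ in $C([0,T];C^2(\overline{\Omega_j}))$ for every $j$. By the equation, $\partial_tv_n$ converges locally uniformly. Hence $v\in C^{1,2+\alpha}_\loc$ satisfies the first equation and the terminal condition, and $v\ge-C_0T$.

Finally, $b_n\to b=-D_pH(t,x,\nabla v,m_t)$ locally uniformly. By \eqref{eq:gir} and Pinsker's inequality, $\PP^{\chi_jb_n}\to\PP^{\chi_jb}$ in total variation. So $\PP^b(\tau_j\le T)\le\eps_j$, and $\PP^b(\zeta\le T)=0$. Both $m_t$ and $m[\PP^b]_t$ lie within distance $\eps_j$ of $m[\PP^{\chi_jb}]_t$, for every $j$. Hence they are equal.
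\end{proof}

\begin{remark}
Neither growth condition in (i) can be dropped. For the upper one, this is Theorem \ref{thm:counter}. For $H=\sqrt{1+|p|^2}$ the drift is bounded, so $\PP^0\ll\PP^b$ by \eqref{eq:gir}. Hence there is no conservative solution on an open Euclidean ball.
\end{remark}

\begin{remark}
The couplings of \cite{BR24} are continuous for $\mathcal W_1$ rather than narrowly, but their theorem follows from case (ii). The set $\mathcal K_R=\{\mu:\int d(o,\cdot)^2d\mu\le R\}$ is convex and narrowly compact, and $\mathcal W_1$ metrizes it. Compose $F$ and $G$ with a continuous retraction of $\cP(M)$ onto $\mathcal K_R$, and apply the theorem. The bound on $v$ does not depend on $R$. By It\^o's formula, neither does the resulting bound on $\EE^b\int_0^T|b|^2dt$. It\^o's formula for the function $\psi$ of Proposition \ref{prop:ric} then bounds the second moments of $m_t$ independently of $R$. So the retraction is inactive for large $R$. In bounded geometry the interior estimates are uniform. Thus $b$ is bounded, $m$ is $\frac12$-H\"older for $\mathcal W_1$, and Schauder theory gives the global H\"older bounds on $v$.
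\end{remark}

\subsection{Analysis of the quadratic system with local couplings}

We now let the running cost depend on the density $m(t,x)$ of $m_t$ with respect to the volume:
\begin{equation}\label{Loc}\tag{LocSys}
\begin{cases}
-\partial_tv-\Delta v+\frac12|\nabla v|^2=F(t,x,m(t,x),m_t),\\
\partial_tm-\Delta m-\dv(m\nabla v)=0,\\
m_{t=0}=m_0,\qquad v(T,\cdot)=G(\cdot,m_T).
\end{cases}
\end{equation}
Definition \ref{def:sol} applies to flows with a continuous density.

\begin{assumption}[$\mathcal H_\loc$]
The functions $F$ on $M_T\times[0,\infty)\times\cP(M)$ and $G$ on $M\times\cP(M)$ are continuous and non-negative. For each $j$, uniformly in $(t,\mu)$,
\[
\|F(t,\cdot,\cdot,\mu)\|_{C^\alpha(\Omega_j\times[0,j])}+\|G(\cdot,\mu)\|_{C^{2+\alpha}(\Omega_j)}\le C_j.
\]
The law $m_0$ has a bounded density in $C^\alpha_\loc(M)$.
\end{assumption}

For instance, $F$ can be $a(x)e^{m(t,x)}$, or $a(x)e^{m(t,x)}\sin^2m(t,x)$, for any smooth $a\ge0$.

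\begin{theorem}\label{thm:local}
Let $M$ be a connected Riemannian manifold. Assume $(\mathcal H_\loc)$ and one of the following conditions:
\begin{enumerate}
\item[(i)] $m_0$ has compact support;
\item[(ii)] $M$ is complete with Ricci curvature bounded below and $\inf_x\vol B(x,1)>0$, $G$ is bounded, and $F(t,x,s,\mu)$ is bounded on $\{s\le K\}$ for every $K$.
\end{enumerate}
Then \eqref{Loc} has a conservative solution. The density $m$ is bounded and continuous on $M_T$, and it solves the Fokker--Planck equation classically for $t>0$.
\end{theorem}

\begin{proof}
We first solve the system with $F(t,x,m\wedge k,m_t)$ in place of $F$. We then bound $m$ independently of $k$.

\emph{Step 1: the truncated system.} Let $\mathcal C$ be the set of pairs $(V,h)\in C(M_T)\times C(M)$ such that, for every $j$,
\[
0\le2V\le\sup_{t,\,x\in\Omega_j,\,s\le k,\,\mu}F\quad\text{on }(\Omega_j)_T,\qquad0\le2h\le\sup G,\qquad\|h\|_{C^{2+\alpha}(\Omega_j)}\le C_j.
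\]
It is convex, and closed under locally uniform convergence. For $(V,h)\in\mathcal C$, define
\[
w(t,x)=\EE^0_{t,x}\Big[e^{-\int_t^TV(s,X_s)ds-h(X_T)};\ \zeta>T\Big]\in(0,1].
\]
Restricting to paths that stay in some $\Omega_j$, we see that $w(0,\cdot)$ has a positive lower bound on each compact set, uniformly over $\mathcal C$. In case (ii) the bound is global, because $V$ and $h$ are bounded and Brownian motion does not explode. In both cases, $w(0,\cdot)\ge c_k>0$ on $\supp m_0$. Set
\begin{gather*}
\tilde w(t,x)=\EE^0_x\Big[\frac{m_0(X_t)}{w(0,X_t)}\,e^{-\int_0^tV(t-s,X_s)ds};\ \zeta>t\Big],\\
\QQ=\frac{e^{-\int_0^TV(s,X_s)ds-h(X_T)}}{w(0,X_0)}\,\mathbf 1_{\{\zeta>T\}}\,\PP^0.
\end{gather*}
Then $\QQ$ is a probability, and $\QQ\le\PP^0/c_k$. By the Markov property and the symmetry of the heat kernel, the law of $X_t$ under $\QQ$ has density $m=w\tilde w$. Moreover,
\begin{equation}\label{eq:N}
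m\le Nw,\qquad\text{where }N:=\sup_M\frac{m_0}{w(0,\cdot)}\le\frac{\|m_0\|_\infty}{c_k}.
\end{equation}

By the Feynman--Kac formula in $\Omega_j$ and $j\to\infty$, the functions $w$ and $\tilde w$ are bounded strong solutions of
\[
-\partial_tw-\Delta w+Vw=0,\qquad\partial_t\tilde w-\Delta\tilde w+V\tilde w=0,
\]
with $w(T)=e^{-h}$ and $\tilde w(0)=m_0/w(0)$. Apply Proposition \ref{prop:int}(a) to $w$, and then to $\tilde w$ with time reversed. It shows that $m$ is locally $\alpha$-H\"older, uniformly over $\mathcal C$. By Lemma \ref{lem:comp}, the flows $(m_t)$ lie in a compact set. Hence the map
\[
(V,h)\longmapsto\big(\tfrac12F(t,x,m\wedge k,m_t),\ \tfrac12G(\cdot,m_T)\big)
\]
sends $\mathcal C$ into a compact subset of $\mathcal C$.

This map is continuous. Indeed, surviving paths have compact range, so dominated convergence gives the pointwise convergence of $w$, $\tilde w$ and $m$. Compactness upgrades this to locally uniform convergence of the densities and uniform convergence of the flows.

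The Schauder--Tychonoff theorem gives a fixed point. There $V\in C^{0,\alpha^2}_\loc$, so $w$ is classical, and $\tilde w$ is classical for $t>0$. Set $v=-2\log w\ge0$. A direct computation shows that $(v,m)$ solves the truncated system. On paths stopped at $T_j$, the density of $\QQ$ with respect to $\PP^0$ is
\[
e^{-\int_0^{T_j}V(s,X_s)ds}\,w(T_j,X_{T_j})/w(0,X_0).
\]
By It\^o's formula, this is the Girsanov density of the drift $2\nabla\log w=-\nabla v$. So $\QQ=\PP^{-\nabla v}$, and the solution is conservative.

\emph{Step 2: localization.} Write $f=2V$ and $R=\|m_0\|_\infty$. By the definition of $N$, there is $x_0\in\supp m_0$ such that $w_0=w(0,x_0)$ satisfies $Nw_0\le2R$. It suffices to bound $w_0$ from below independently of $k$.

In case (i), fix $j$ with $\supp m_0\subset\Omega_j$, and take $U=\Omega_j$ and $\eta=\chi_j$. In case (ii), take $U=B(x_0,1)$ and $\eta=1\wedge(2-d(x_0,\cdot))_+$. Let $\tau$ be the exit time from $U$. The following facts hold uniformly in $k$ and $x_0$, by compactness in case (i) and by Proposition \ref{prop:ric} in case (ii).
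\begin{enumerate}
\item[(a)] $\int(\eta^2+|\nabla\eta|^2)\le C$, and $G\le C$ on $\supp\eta$.
\item[(b)] For each $K$, there is $A(K)$ such that $f\le A(K)$ wherever $x\in\supp\eta$ and $m\le K$.
\item[(c)] $\PP^0_{x_0}(\tau\le t)\to0$ as $t\to0$. For $t>0$, the law of $X_t$ on $\{\tau>t\}$ under $\PP^0_{x_0}$ has density at most $P(t)<\infty$.
\end{enumerate}

\emph{Step 3: $v$ is bounded in measure.} For $L\ge4$, let $\phi(s)=L(1-e^{-s/L})$. For $s\ge0$, we have $0\le\phi\le s\wedge L$, $0<\phi'\le1$ and $\phi''=-\phi'/L$. By concavity,
\[
(\partial_t+\Delta-\nabla v\cdot\nabla)\phi(v)\le-\phi'(v)f.
\]
It\^o's formula under $\QQ$ and monotone convergence give $\int_0^T\!\int_M\phi'(v)fm\le L$. Splitting according to whether $m\le K$ or $m>K$, we obtain
\begin{equation}\label{eq:split}
\int_0^T\!\!\int_M\phi'(v)f\eta^2\le CA(K)+L/K.
\end{equation}
Since $L\ge4$, we also have
\[
(-\partial_t-\Delta)\phi(v)\le\phi'(v)f-\tfrac14\phi'(v)|\nabla v|^2.
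\]
Multiply by $\eta^2$, integrate by parts, and use $2\eta|\nabla v||\nabla\eta|\le\frac14\eta^2|\nabla v|^2+4|\nabla\eta|^2$. With (a) and \eqref{eq:split}, this gives $\int\phi(v(t))\eta^2\le C(1+A(K))+L/K$ for all $t$. As $\phi\ge L/2$ on $[L,\infty)$,
\begin{equation}\label{eq:meas}
\vol\{x\in U:v(t,x)\ge L\}\le\frac{2C(1+A(K))}L+\frac2K.
\end{equation}
Choosing first $K$ and then $L$, we see that this volume tends to $0$ as $L\to\infty$, uniformly in $t$ and $k$.

\emph{Step 4: the bound on the density.} On $\{w\le2w_0\}$, inequality \eqref{eq:N} gives $m\le4R$. So $f\le A(4R)$ on the part of this set lying over $U$. The function $z=(2-w/w_0)_+^3$ is $C^{1,2}$ and takes values in $[0,8]$. In $U_T$, it satisfies
\[
(\partial_t+\Delta)z\ge-3(2-w/w_0)_+^2\,\frac{fw}{2w_0}\ge-12A(4R).
\]
Apply It\^o's formula under $\PP^0_{x_0}$ up to time $t\wedge\tau$. By (c),
\[
1=z(0,x_0)\le12A(4R)\,t+8\,\PP^0_{x_0}(\tau\le t)+8P(t)\vol\{x\in U:w(t,x)<2w_0\}.
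\]
Fix $t\in(0,T]$, independent of $k$, such that the first two terms add up to at most $1/2$. Then
\[
\vol\{x\in U:v(t,x)>-2\log(2w_0)\}\ge\frac1{16P(t)}.
\]
By \eqref{eq:meas}, this forces $-2\log(2w_0)\le L_*$ for some $L_*$ independent of $k$. Therefore
\[
m\le N\le2R/w_0\le4Re^{L_*/2}.
\]
When $k$ exceeds this number, the truncation is inactive and $(v,m)$ solves \eqref{Loc}.
\end{proof}

Compact support of $m_0$ serves in case (i) to make $N$ finite and to keep $x_0$ in a fixed region. We do not know whether it can be replaced by boundedness of $m_0$ on an arbitrary manifold.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\section{Reminders in Riemannian geometry}

\begin{proposition}\label{prop:ric}
Let $M$ be complete with Ricci curvature bounded below, and let $o\in M$.
\begin{enumerate}
\item There is a smooth function $\psi\ge d(o,\cdot)$ with $|\nabla\psi|$ and $|\Delta\psi|$ bounded. In particular, Brownian motion does not explode.
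\item We have $\sup_x\vol B(x,2)<\infty$.
\item The probability that Brownian motion started at $x$ leaves $B(x,1)$ by time $t$ tends to $0$ as $t\to0$, uniformly in $x$.
\item If $\inf_x\vol B(x,1)>0$, the heat kernel at each time $t>0$ is bounded on $M\times M$.
\end{enumerate}
\end{proposition}

The first point is in \cite[Chapter I, Section 4]{SY94}, and the second is Bishop's inequality. The third is in \cite[Section 3.6]{Hsu02}. The fourth follows from the upper bound of Li and Yau \cite{LY86} and the Bishop--Gromov inequality.

\section{Probability measures and fixed points}

For probabilities $\QQ$ and $\PP$, set $\Ent(\QQ\,|\,\PP)=\int\log(d\QQ/d\PP)\,d\QQ$ if $\QQ\ll\PP$, and $+\infty$ otherwise. For every event $E$,
\begin{equation}\label{eq:ent}
\QQ(E)\log\frac1{\PP(E)}\le\Ent(\QQ\,|\,\PP)+\log2.
\end{equation}
This follows from Jensen's inequality on $E$ and on its complement. Pinsker's inequality states that $2|\QQ(E)-\PP(E)|^2\le\Ent(\QQ\,|\,\PP)$.

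We also used three results from \cite{GD03}.
\begin{itemize}
\item \emph{Schaefer.} Let $\Phi$ be a continuous self-map of a Banach space that sends bounded sets to relatively compact sets. If the solutions of $x=\sigma\Phi(x)$, $\sigma\in[0,1]$, form a bounded set, then $\Phi$ has a fixed point.
\item \emph{Schauder--Tychonoff.} A continuous map from a non-empty closed convex subset of a Fr\'echet space into a compact subset of itself has a fixed point.
\item \emph{Dugundji.} Let $Y$ be a metrizable subset of a locally convex space. Every non-empty convex subset of $Y$ that is closed in $Y$ is a retract of $Y$.
\end{itemize}

\end{document}
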